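# SignGD can be exponentially less robust than gradient descent on low-pass data with a random target

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Pan and Farahmand (2023) compared gradient descent (GD) with sign gradient descent (signGD) on least squares problems whose covariance is diagonal in the cosine basis. In three dimensions, they found that the adversarial risks of the two solutions differ by a small constant factor. We show that this factor can be exponential in the dimension, in the same model and for a typical target.

For any prescribed failure probability, we construct one spectrum that is within a constant factor of a geometric sequence, though it is not monotone. Restrict it to the $K$ lowest frequencies, where $K$ is a large multiple of a fixed integer, take dimension $d\ge CK$, and draw a standard Gaussian target on those frequencies. Except with the prescribed probability, signGD has $e^{\Omega(K)}$ times the adversarial risk of GD. Training starts at zero, uses population gradients and a sufficiently small step, and stops at a small standard risk. The bound extends to RMSProp and to Adam with $\beta_1\le\beta_2$, provided the damping vanishes at a suitable rate with the step. For the limiting sign flow, an upper bound matches it up to the constant in the exponent.

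## 1 Introduction

When many models fit the data, the optimizer decides which one is returned, and hence how sensitive the result is to input perturbations. Ma, Pan and Farahmand (2023) observed that networks trained by Adam or RMSProp are less robust than networks trained by SGD. They explained this with a linear model in which the data have independent cosine coefficients and some frequencies carry no energy. GD never changes the weights at these *irrelevant* frequencies, whereas signGD does.

Their analysis of signGD covers three dimensions, with two relevant frequencies. The resulting ratio of adversarial risks is at most about $3$. We ask how far this separation can be improved as the dimension grows.

### 1.1 How Large Can the Robustness Difference Be?

The model leaves little freedom for constructing a hard instance, because the eigenvectors of the covariance are fixed. We impose three further conditions: the irrelevant frequencies are exactly the highest ones, the energy decays with frequency up to a constant factor, and the target is random.

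Even under these conditions, the ratio can be exponential. While signGD fits one group of frequencies, it creates error at others. For a suitable spectrum, this error is collected at a slightly higher frequency with a larger amplitude, and the process repeats. The target is needed only to start the cascade. To our knowledge, no superpolynomial lower bound was known in this model, even for a specially chosen target.

### 1.2 Contributions

- We analyze two planar systems that describe how the sign moves error between frequencies. One spreads error with unbounded total amplitude, and the other collects it with constant efficiency (Sec. 3).
- We combine them into a spectrum $\lambda_k\asymp q^k$ that does not depend on $K$, on $d$ or on the target (Sec. 4.2).
- For this spectrum, $d\ge CK$ and a Gaussian target, we prove that the sign flow from zero has risk ratio $e^{\Theta(K)}$ with any prescribed probability below one (Sec. 4.3).
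- We transfer the lower bound to small-step signGD, RMSProp and Adam, stopped at a small standard risk, under every $\ell_r$ attack (Sec. 5).

## 2 Background

### 2.1 Sign-Based and Adaptive Optimization

Given the gradient $g_t$, signGD takes the step $-\eta\operatorname{sign}(g_t)$. Adam takes the coordinate-wise step $-\eta m_t/(\sqrt{v_t}+\nu)$, where $\nu$ is the damping and

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad m_0=v_0=0 .$$

RMSProp is the case $\beta_1=0$.

A *sign flow* for a loss $\mathcal R$ is a Lipschitz solution of $\dot w\in-\operatorname{Sign}(\nabla\mathcal R(w))$, with $\operatorname{Sign}(0)=[-1,1]$. Ma, Wu and E (2021) identified the sign flow as the small-step limit of adaptive methods, and Leplat et al. (2025) studied its set-valued form. Both give finite-time convergence bounds, and our upper bound is an instance of their argument. Our treatment of Adam uses the bound on average updates of Xie and Li (2024).

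### 2.2 Implicit Bias and Robustness

Wilson et al. (2017) constructed least squares problems on which adaptive methods select a worse interpolant than GD. Gunasekar et al. (2018) showed that steepest descent need not select a minimum-norm interpolant for the squared loss. In the other direction, Ghane et al. (2026) bounded the distance travelled by smoothly preconditioned methods by a multiple of the distance travelled by GD. Their multiple depends on the conditioning of the data and on the preconditioner. Our example shows that, for the sign flow, a polynomial dependence on the condition number is unavoidable even with cosine eigenvectors and a random target.

### 2.3 Frequency Representation

We identify $u\in\mathbb R^d$ with a function on the pixels $\theta_j=\pi(j+\frac12)/d$, $0\le j<d$. The inner product and the norms $\|\cdot\|_r$ use the *average* over pixels. The discrete cosine basis

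$$c_0=1,\qquad c_k=\sqrt2\cos k\theta\quad(1\le k<d)$$

is orthonormal. We write $\tilde u_k=\langle u,c_k\rangle$, so that $|\tilde u_k|\le\|u\|_2\le\|u\|_\infty$ and $|\tilde u_k|\le\sqrt2\|u\|_1$.

Two classical facts underlie our construction. The sign of a two-tone signal contains intermodulation products, as in the theory of hard limiters (Jones, 1963). The function $(a+z)/(1+az)$ is extremal for the first two coefficients of a bounded analytic function (Carathéodory and Fejér, 1911).

## 3 How the Sign Moves Error between Frequencies

When variances are well separated, the sign flow fits *blocks* of equal-variance frequencies one after another. We call the residual on a block, just before it is fitted, its *input*. This section defines model dynamics for blocks of size one and two. Lemma C.1 proves that the actual flow follows them up to controlled errors.

**Singles.** Let $\gamma=2\sqrt2/\pi$, and let $\chi$ be the nontrivial character modulo $4$. For $N\ge1$,

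$$\operatorname{sign}\cos N\theta=\gamma\sum_{r\ge1}\frac{\chi(r)}r\,c_{rN}.$$

In the model, fitting the block $\{N\}$ with input $x$ adds $-\chi(r)x/r$ to the residual at frequency $rN$. Fitting $\{0\}$ affects no other frequency.

**Pairs.** For a block $\{N,N+\Delta\}$ with state $x=(x_0,x_1)$, define on the unit circle

$$F(z)=hz^{-1}+x_0+x_1z,\qquad B(z)=\frac{F(z)}{|F(z)|}=\sum_{j\in\mathbb Z}B_jz^j .\tag{1}$$

The state follows $\dot x=-(B_0,B_1)$ from the input until it reaches zero. The residual at frequency $N+j\Delta$ changes by

$$\Psi_j(x)=-\int B_j\,dt .$$

The coefficient $h$ is a Lagrange multiplier, needed when frequency $N-\Delta$ has already been fitted. We use two choices.

- A *splitter* has $\Delta=1$ and $h=0$.
- A *mirror* has $h=a^2x_1$, where $a=\min\{1,|x_0|/(2|x_1|)\}$. We call $N$ its *signal*, $N+\Delta$ its *pump*, and $N+2\Delta$ its *destination*.

Write $|x|$ for the Euclidean length. In both cases, Appendix B shows that

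$$\frac{d|x|}{dt}\le-\frac1{\sqrt2},\qquad |B_j|\le\frac1{|j|},\qquad|\Psi_j(x)|\le\frac{\sqrt2\,|x|}{|j|}\qquad(j\ne0).\tag{2}$$

### 3.1 Observation I: A Splitter Creates Unbounded Total Amplitude

Call $x$ *$M$-balanced* if $1/M\le|x_0/x_1|\le M$.

**Lemma 3.1.** *Consider a splitter with an $M$-balanced input $x$. For $j\ge2$, the sign of $\Psi_j(x)$ depends only on the parity of $j$, and $|\Psi_j(x)|$ is nonincreasing in $j$. Moreover, for a constant $c_M>0$,*

$$|\Psi_j(x)|\ge\frac{c_M|x|}{j\log j}.$$

These lower bounds have a divergent sum. The input need not be finely tuned, because the dynamics rapidly drives $|x_0/x_1|$ toward $1$.

### 3.2 Observation II: A Mirror Forwards a Constant Fraction

Write $\operatorname{mir}(x_0,x_1)$ for the change $\Psi_2(x)$ at the destination of a mirror.

**Lemma 3.2.** *The function $\operatorname{mir}$ is continuous and odd in $x_0$. When $x_1\neq0$ it has the sign of $x_0$, and in all cases*

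$$\tfrac12\min\{|x_0|,|x_1|\}\le|\operatorname{mir}(x_0,x_1)|\le\min\{|x_0|,|x_1|\}.$$

Many mirrors can share a destination. They can therefore gather the outputs of two splitters into a larger input for a third.

## 4 Linear Regression Analysis in High Dimension

We state the results here and prove them in Appendices C–E.

### 4.1 Problem Setup

Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma c_k=\lambda_kc_k$ with $\lambda_k>0$ for $k<K$, and $\Sigma c_k=0$ for $k\ge K$. Let $\kappa$ be the ratio of the largest to the smallest positive eigenvalue. The labels are $X^\top w^*$, with $w^*=\sum_{k<K}\xi_kc_k$. The standard and adversarial risks are

$$\mathcal R_s(w)=\tfrac12\mathbb E\big(X^\top(w-w^*)\big)^2,\qquad \mathcal R_a(w)=\tfrac12\mathbb E\max_{\|u\|\le\epsilon}\big((X+u)^\top w-X^\top w^*\big)^2 .$$

Here $\epsilon>0$, and the attack norm is $\ell_2$ unless stated otherwise. If $\|\cdot\|_*$ is its dual norm, then $\mathcal R_a(w)\ge\frac{\epsilon^2}2\|w\|_*^2$, with equality when $\mathcal R_s(w)=0$. The normalization of the norms cancels in ratios of these quantities.

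All algorithms start from $w=0$ and use the gradient of $\mathcal R_s$.

### 4.2 The Spectrum

The construction has parameters $\rho\in(0,1/8]$ and integers $H\le H_0$, $D$ and $n_0$, with $D\ge100H_0$ even. Their values are chosen in Appendix D.3.

*Cell $n$* is the interval of frequencies $[(n_0+n)D,(n_0+n+1)D)$. Its center is $N_n=(n_0+n+\frac12)D$. For $i\ge1$, put

$$f_i=3i+2,\qquad t_i=i\bmod2,\qquad s_i=2f_i-t_i .$$

Residues modulo $3$ show that the offsets $0$, $1$, $f_i$ and $s_i$ are all distinct. We list all frequencies in blocks $J_0,J_1,\dots$ in the following order.

1. **Warm-up.** List as singles, in increasing order, all frequencies below cell $0$ that are not used in round $0$.
2. **Round 0.** Form $4H_0$ mirrors with pumps $N_{-1}+f_i$, $1\le i\le4H_0$. Assign $H_0$ of them to each of the destinations $N_0$, $N_0+1$, $N_1$ and $N_1+1$. This determines their signals, which are distinct and lie in cells $-2$ and $-3$. List these mirrors by increasing signal. Then list the splitter $\{N_0,N_0+1\}$.
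3. **Round $n\ge1$.** First list the splitter $\{N_n,N_n+1\}$. Next list the mirrors $\{N_{n-1}+s_i,\;N_n+f_i\}$, $1\le i\le2H$, whose destinations are $N_{n+1}+t_i$. Finally, list the unused frequencies of cell $n-1$ as singles, in increasing order.

Set

$$\lambda_k=\rho^{\,b}\qquad\text{for }k\in J_b .\tag{3}$$

Each round $n\ge2$ has $D-2H-1$ blocks. Frequency $k$ therefore lies in block $(1-\frac{2H+1}D)k+O(1)$, and $\lambda_k\asymp q^k$ with $q=\rho^{1-(2H+1)/D}$.

The spectrum departs from monotonicity only locally: $\lambda_l<\lambda_k$ whenever $l\ge k+3D$. It also satisfies the condition $\lambda_1/\lambda_0<1/3$ used by Ma, Pan and Farahmand.

### 4.3 Learning Dynamics

#### 4.3.1 GD Dynamics

GD multiplies the $k$-th relevant coefficient of the residual by $1-\eta\lambda_k$ and leaves the irrelevant weights at zero. For small $\eta$, it converges to $w^{\rm GD}=w^*$.

#### 4.3.2 SignGD Dynamics

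Let $w^{\rm sign}$ be the first point at which a sign flow reaches zero standard risk. Our statements hold for every sign flow, so we do not need uniqueness. We begin with the upper bound.

**Proposition 4.1.** *For any spectrum, a sign flow at a point with $\mathcal R_s=\tau\mathcal R_s(0)$ reaches zero risk within time $\sqrt{2K\kappa\tau}\,\|w^*\|_2$. In particular,*

$$\mathcal R_a(w^{\rm sign})\le2K\kappa\,\mathcal R_a(w^{\rm GD}).$$

An exponential gap thus requires an exponentially large condition number. Our main theorem shows that the gap can then occur.

**Theorem 4.2.** *For every $p\in(0,1)$, there are parameters for the spectrum (3) and constants $c,C>0$ with the following property. Let $K\ge C$ be a multiple of $D$, let $d\ge CK$, and let $\xi_0,\dots,\xi_{K-1}$ be independent standard Gaussians. With probability at least $1-p$, every sign flow from zero satisfies*

$$\max_{K\le k<d}|\tilde w^{\rm sign}_k|\ge e^{cK}\|w^*\|_\infty\qquad\text{and}\qquad e^{2cK}\le\frac{\mathcal R_a(w^{\rm sign})}{\mathcal R_a(w^{\rm GD})}\le e^{CK}.$$

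Taking the largest permitted $K$ gives a ratio of $e^{\Theta(d)}$ in every sufficiently large dimension. Since $\kappa\asymp q^{-K}$, the ratio is also $\kappa^{\Theta(1)}$. Hence the factor $K\kappa$ in Proposition 4.1 cannot be replaced by any polynomial in $d$ and $\log\kappa$.

## 5 Connecting the Flow to SignGD, RMSProp and Adam

**Corollary 5.1.** *Fix an instance in the event of Theorem 4.2, and a tolerance $0<\tau\le1/(2K\kappa)$. Run one of the following from zero with constant step $\eta$:*

- *signGD;*
- *Adam, with or without bias correction, with fixed $0\le\beta_1\le\beta_2<1$ and damping $\nu(\eta)>0$ such that $\nu\to0$ and $\eta\log(1/\nu)\to0$ as $\eta\to0$.*

*For all sufficiently small $\eta$, some iterate has standard risk at most $\tau\mathcal R_s(0)$. The first such iterate $\hat w$ satisfies*

$$\mathcal R_a(\hat w)\ge e^{cK}\,\mathcal R_a(w^{\rm GD})$$

*for every $\ell_r$ attack, $1\le r\le\infty$, of every positive radius.*

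## 6 Conclusions

The constant robustness gap of the three-dimensional cosine model can be improved to a gap that is exponential in the dimension. This requires no choice of eigenvectors and no tuning of the target. For spectra comparable to a geometric sequence, the exponential order is the largest the sign flow can attain.

The result has limitations. The spectrum is constructed for the purpose, and the constants are very large, so we make no quantitative prediction for natural images. The steps are small, the gradients are exact, and training stops at a tolerance. Finally, the construction uses local inversions in the order of the variances. We do not know whether an exactly monotone spectrum can produce a superpolynomial gap.

## A Summary of the Appendices

Appendix B analyzes the model dynamics. Appendix C compares them with the sign flow, uniformly in $K$ and $d$. Appendix D proves the lower bound in Theorem 4.2. Appendix E proves the upper bound and Corollary 5.1. In Appendices C and D, an unsubscripted $C$ is an absolute constant that may change from line to line.

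## B The Model Dynamics

For $\sigma,\sigma'\in\{\pm1\}$, replacing $(x_0,x_1)$ by $(\sigma x_0,\sigma\sigma'x_1)$ replaces $F(z)$ by $\sigma F(\sigma'z)$. This multiplies $\Psi_j$ by $\sigma\sigma'^j$. We may therefore assume $x_0,x_1\ge0$.

For a splitter, $(B_0,B_1)$ is the gradient of the convex function $\Phi(x)=\operatorname{avg}_{|z|=1}|x_0+x_1z|$. Its trajectory is therefore well defined.

For a mirror, $F=x_1(a+z)(1+a/z)$ if $x_0\le2x_1$. Otherwise $F=x_0+2x_1\operatorname{Re}z>0$. In both cases,

$$B=\frac{a+z}{1+az}=a+(1-a^2)z-a(1-a^2)z^2+\cdots.\tag{4}$$

The resulting vector field is locally Lipschitz away from zero and leaves the axes invariant. The multiplier $h$ is Lipschitz in $x$, with $|h|\le|x|$.

Since $hB_{-1}=0$ for both kinds of pair,

$$x_0B_0+x_1B_1=\operatorname{avg}|F|\ge\max\{x_0,x_1\}.$$

This gives the first bound in (2). The total variation of $B$ on the circle is at most $2\pi$. Indeed, $B$ is constant, or winds once monotonically, or moves back and forth once along an arc of length at most $\pi$. This gives the second bound, and the third follows from the first two.

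### B.1 Proof of Lemma 3.1

*Coefficients.* Let $r=\min\{x_0,x_1\}/\max\{x_0,x_1\}$. Then

$$B=(1+rz)^{1/2}(1+r/z)^{-1/2}\ \ \text{if }x_1<x_0,\qquad B=z(1+r/z)^{1/2}(1+rz)^{-1/2}\ \ \text{if }x_1>x_0 .$$

Deforming the Cauchy integral for $B_j$ onto the cut $(-\infty,-1/r]$ gives

$$(-1)^{j-1}B_j=\frac1\pi\int_0^r s^{j-3/2}\Big(\frac{r-s}{1-rs}\Big)^{\pm1/2}ds\qquad(j\ge1).$$

The upper sign applies in the first case. The formula extends to $r=1$ by continuity.

The right side is positive and decreases in $j$. For $s\le r^2$, the fraction lies in $[r/3,1]$. Hence

$$(-1)^{j-1}B_j\ge\frac{r^{2j}}{6j}.\tag{5}$$

*Balancing.* Put $S=x_0+x_1$, $V=|x_0-x_1|$ and $\ell=\log(S/V)$. The diagonal is invariant, and on it we set $\ell=\infty$. Off the diagonal, define

$$Q=(\cos^2\alpha+e^{-2\ell}\sin^2\alpha)^{1/2},\qquad I_c=\int_0^{\pi/2}\frac{\cos^2\alpha}Q\,d\alpha,\qquad I_s=\int_0^{\pi/2}\frac{\sin^2\alpha}Q\,d\alpha .$$

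Then $\Phi=\frac2\pi S\int_0^{\pi/2}Q\,d\alpha$, so $\dot S=-\frac4\pi I_c$ and $\dot V=-\frac4\pi e^{-\ell}I_s$. Therefore

$$\frac{d\ell}{d\log(1/S)}=\frac{I_s}{I_c}-1 .\tag{6}$$

The right side is continuous in $\ell>0$. It is positive because $Q$ decreases in $\alpha$. In particular, the trajectory stays in the open quadrant, and integrating $B_j$ proves the claims about signs and monotonicity.

We also have $I_c\le1$ and

$$I_c+I_s\ge\int_0^{\pi/2}(\beta^2+e^{-2\ell})^{-1/2}d\beta\ge\ell .$$

So the right side of (6) is at least $\ell-2$.

Initially, $\ell$ is bounded below by a positive function of $M$. It therefore reaches $3$ after $\log(1/S)$ has increased by an amount bounded in terms of $M$. From then on, $(\ell-2)S$ is nondecreasing. Thus $\ell\ge c'_MS(0)/S$ throughout, for some $c'_M\in(0,1]$.

Once $S\le c'_MS(0)/\log(4j)$, we have $r\ge1-2e^{-\ell}\ge1-\frac1{2j}$, so $r^{2j}\ge1/4$. Since $|\dot S|\le2$, this phase lasts at least $c'_MS(0)/(2\log(4j))$. Integrating (5) completes the proof. ∎

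### B.2 Proof of Lemma 3.2

By (4),

$$x_0=\int a\,dt,\qquad x_1=\int(1-a^2)\,dt,\qquad\operatorname{mir}(x_0,x_1)=\int a(1-a^2)\,dt .$$

The upper bound follows.

The ray $x_0=\sqrt2x_1$, on which $a^2=1/2$, is invariant. Thus either $a^2\ge1/2$ throughout, giving $\operatorname{mir}\ge x_1/\sqrt2$, or $a^2\le1/2$ throughout, giving $\operatorname{mir}\ge x_0/2$.

Continuity follows from continuous dependence on the input away from zero, together with the upper bound near zero. The sign properties follow from the symmetry at the start of this appendix. ∎

## C Fitting One Block

Let $e=w^*-w$, so that $\dot e=-v$ with $v\in\operatorname{Sign}(\Sigma e)$. Each coefficient of $e$ moves at speed at most $1$. From now on, blocks are intersected with $[0,K)$, and a block left with one element counts as a single.

Assume that $|\xi_k|\le R_*(b+1)$ whenever $k\in J_b$, for some constant $R_*$. Put $R_b(t)=t+R_*(b+1)$. For a fixed $b$, define

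$$\|u\|_{(b)}^2=\sum_{b'\le b}\sum_{k\in J_{b'}}\rho^{b'-b}\tilde u_k^2,\qquad E_b=\|e\|_{(b)},\qquad g=\sum_{b'\le b}\sum_{k\in J_{b'}}\rho^{b'-b}\tilde e_kc_k .$$

Write $\rho^{-b}\Sigma e=g+g'$. Then

$$\|g'\|_1\le\sum_{i\ge1}2\rho^i(1+i)R_b(t)\le6\rho R_b(t).$$

Since $v$ maximizes $\langle g+g',\cdot\rangle$ over the unit cube,

$$\langle g,v-u\rangle\ge-12\rho R_b(t)\qquad\text{whenever }\|u\|_\infty\le1 .\tag{7}$$

Also $E_b^2\le4\|g\|_1^2/(1-\rho)\le9\|g\|_1^2$. Taking $u=\operatorname{sign}g$ in (7) gives

$$\frac d{dt}\frac{E_b^2}2\le-\frac{E_b}3+12\rho R_b(t).\tag{8}$$

For the last nonempty block, $g'=0$ and the last term is absent.

Say that block $b$ is *fitted* at time $t$ if $E_b(t)\le72\rho R_b(t)$. By (8), from any time $t$ this happens within a further time $6E_b(t)$.

For an integer $L\ge2$, a block with lowest frequency $N\ge1$ is *$L$-admissible* if the following hold.

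- We have $d\ge LK$, and no earlier block contains a frequency $\ge2N$.
- If it is a pair, then $N\ge L\Delta$.
- If it is a splitter, then no earlier block contains a frequency $>N-L$.
- If it is a mirror, then $N-\Delta$ lies in an earlier block, and no $N+j\Delta$ with $j\ge2$ does.

The block $J_0=\{0\}$ and empty blocks are always admissible.

**Lemma C.1.** *There is a sequence $\delta_L\to0$ with the following property. Suppose that block $b$ is $L$-admissible and, if $b\ge1$, that block $b-1$ is fitted at time $t_0$. Let $x$ be the residual on $J_b$ at that time, and put*

$$R=R_b(t_0),\qquad \mathrm{err}=\delta_L|x|+CL\sqrt\rho\,R .$$

*Then block $b$ is fitted at some time $t_1\in[t_0,\,t_0+2|x|+\mathrm{err}]$ at which $\tilde e_k(t_1)-\tilde e_k(t_0)$ is within $\mathrm{err}$ of the model change of Sec. 3. This holds for all $k<2N$ if the block is a pair, and for all $k<d$ otherwise.*

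We call $[t_0,t_1]$ the *stage* of block $b$.

**Proof.** Measure time from $t_0$, and let $x(t)$ be the model trajectory run at speed $\gamma$. For a single, use (1) with $F=x_0$ and no dependence on $z$. By (2), the trajectory ends at a time $T\le\frac\pi2|x|\le3R$, and $|x(t)|\ge(T-t)/2$. An empty block has $T=0$. We treat $N\ge1$. For $N=0$, the same proof applies with $\gamma=1$, $G=x_0(t)$ and $u=\operatorname{sign}x_0$.

*Step 1: a comparison velocity.* At each time $t<T$, put

$$\Gamma(\phi,\psi)=\sqrt2\operatorname{Re}\big(e^{i\phi}F(e^{i\psi})\big),\qquad G(\theta)=\Gamma(N\theta,\Delta\theta)=Y+hc_{N-\Delta},$$

where $Y=x_0(t)c_N+x_1(t)c_{N+\Delta}$.

For a function $f$ on the two-torus with $f(-\phi,-\psi)=f(\phi,\psi)$, let $f^L$ be its Fejér mean of order $L$ in both variables. This is a combination of the functions $\cos(r\phi+j\psi)$ with $|r|,|j|<L$. By admissibility, each nonconstant term has pixel average zero at $(\phi,\psi)=(N\theta,\Delta\theta)$. If $f$ is Lipschitz, then $\|f-f^L\|_\infty\le C\operatorname{Lip}(f)L^{-1/2}$. Hence

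$$\Big|\operatorname{avg}_\theta f(N\theta,\Delta\theta)-\operatorname{avg}_{\phi,\psi}f\Big|\le C\operatorname{Lip}(f)L^{-1/2}.\tag{9}$$

Set $u(\theta)=(\operatorname{sign}\Gamma)^L(N\theta,\Delta\theta)$. The Fejér kernel is nonnegative, so $\|u\|_\infty\le1$. Moreover,

$$\operatorname{sign}\Gamma=\frac4\pi\sum_{r\ge1}\frac{\chi(r)}r\operatorname{Re}\big[(e^{i\phi}B(e^{i\psi}))^r\big].$$

The term $r=1$ gives $u$ the coefficient $\gamma(1-\frac1L)(1-\frac{|j|}L)_+B_j$ at frequency $N+j\Delta$. The terms $r\ge3$ contribute only frequencies above $2N$. The comparison velocity therefore has three properties.

1. It is orthogonal to all earlier blocks. For a mirror, this uses $B_j=0$ for $j<0$.
2. In the range of $k$ stated in the lemma, $\tilde u_k$ is within $2/L$ of the model velocity.
3. With $\operatorname{gap}(u)=\|G\|_1-\langle G,u\rangle$, we have $\operatorname{gap}(u)\le CL^{-1/2}|x|$.

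For the third property, both terms of the gap are within $CL^{-1/2}|x|$ of $\gamma\operatorname{avg}|F|$. For $\|G\|_1$, this follows from (9) with $f=|\Gamma|$.

*Step 2: an energy estimate.* Let $Z=\|e-Y\|_{(b)}$ and $Z_*=\max_{[0,T]}Z$. The hypothesis gives $Z(0)\le72\sqrt\rho R$. Properties 1 and 2, together with (7), give

$$\begin{aligned}\frac d{dt}\frac{Z^2}2&=-\langle g-Y,\,v+\dot Y\rangle\le-\langle g-Y,\,v-u\rangle+CZ/L\\&\le C\rho R+\operatorname{gap}(u)-\operatorname{gap}(v)+h\,\frac d{dt}\tilde e_{N-\Delta}+CZ/L .\end{aligned}$$

The term containing $h$ occurs only for mirrors. There $N-\Delta$ lies in an earlier block, so $|\tilde e_{N-\Delta}|\le\sqrt\rho\,Z$. Since $|h|\le|x|$ and $|\dot h|\le C$, integration by parts bounds the integral of this term by $C\sqrt\rho\,|x|Z_*$.

Now integrate, use $\operatorname{gap}(v)\ge0$, and absorb the terms that are linear in $Z_*$. This yields

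$$Z_*^2+\int_0^T\operatorname{gap}(v)\,dt\le C\big(L^{-1/2}|x|^2+\rho R^2\big).\tag{10}$$

*Step 3: the velocities are close.* If $|x|\le\sqrt\rho R$, then $\int_0^T\|v-u\|_1dt\le4\sqrt\rho R$. Otherwise, let $\alpha=L^{-1/4}$. Comparing both $u$ and $v$ with $\operatorname{sign}G$ at each pixel gives

$$\|v-u\|_1\le\frac{\operatorname{gap}(v)+\operatorname{gap}(u)}{\alpha|x|}+2\operatorname{avg}_\theta\Big(2-\frac{|G|}{\alpha|x|}\Big)_+ .$$

Let $\omega(s)$ be the supremum of the measure of $\{|\Gamma|\le s\}$ over $x_0^2+x_1^2=1$ and $|h|\le1$. This family is compact, and each member vanishes only on a null set. Hence $\omega(s)\to0$ as $s\to0$.

When $T-t\ge\sqrt\alpha|x|$, (9) bounds the last average by $2\omega(4\sqrt\alpha)+C\alpha$. The remaining times have length at most $\sqrt\alpha|x|$. Using (10), in both cases we obtain

$$\int_0^T\|v-u\|_1\,dt\le C\big(L^{-1/8}+\omega(4L^{-1/8})\big)|x|+CL^{1/4}\sqrt\rho\,R .$$

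With property 2, this controls the coefficient changes up to time $T$.

Finally, $E_b(T)=Z(T)$. The block is therefore fitted within a further time $6Z_*$, which (10) bounds. During that time, each coefficient changes by at most $6Z_*$. ∎

## D The Cascade

### D.1 One Round Amplifies

In the next lemma, $\Psi_j$ denotes the output of a splitter.

**Lemma D.1.** *For every $M\ge3$, there are $H\ge M$ and $\sigma\in(0,1)$ with the following property. Let $P$ and $P'$ be $M$-balanced, and put $a=\min\{|P|,|P'|\}$. Suppose that*

$$|y_i-\Psi_{s_i}(P)|\le\sigma a,\qquad|y'_i-\Psi_{f_i}(P')|\le\sigma a\qquad(1\le i\le2H).$$

*Suppose also that, for $t=0,1$, coordinate $t$ of $P''$ is within $\sigma a$ of $\sum_{i:\,t_i=t}\operatorname{mir}(y_i,y'_i)$. Then $P''$ is $M$-balanced, and $4a\le|P''|\le3Ha$.*

**Proof.** Let $m_i=\min\{|\Psi_{s_i}(P)|,|\Psi_{f_i}(P')|\}$. By Lemma 3.1 and (2), this sequence is nonincreasing, and

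$$\frac{c''_M\,a}{i\log(i+1)}\le m_i\le a$$

for some $c''_M>0$. Let $W$ be its sum over even $i$. Its sum over odd $i$ lies in $[W,W+a]$.

The lower bounds have a divergent sum, so we can choose $H$ to ensure $W\ge20a$. Then choose $\sigma\le1/(H+1)$ to ensure $\sigma a<m_{2H}$. Both choices depend only on $M$.

The offset $s_i$ has the parity of $i$. Hence all the $y_i$ within each of the two sums have the same sign, and there is no cancellation. By Lemma 3.2, both coordinates of $P''$ have magnitude in

$$[W/2-a,\;W+2a]\subseteq[0.45\,W,\;1.1\,W].$$

Since $20a\le W\le Ha$, the claims follow. ∎

### D.2 A Gaussian Target Starts the Cascade

Put $\xi_k=0$ for $k\ge K$, and apply the model dynamics to the warm-up singles. For a warm-up frequency $k$, let $\zeta_k$ be its input. For any other $k$, let $\zeta_k$ be its residual at the end of the warm-up. Thus $\zeta_0=\xi_0$ and, for $k\ge1$,

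$$\zeta_k=\xi_k-\sum_{\substack{r\mid k,\ r\ge3\\ k/r\text{ in the warm-up}}}\frac{\chi(r)}r\,\zeta_{k/r}.\tag{11}$$

Call the frequencies $N_n+j$, with $n\ge0$ and $0\le j\le12H+4$, *watched*. They include all splitters and all mirrors of rounds $n\ge1$.

**Lemma D.2.** *Given $p$, there are $R_0$ and $M\ge3$ such that, for each $H$, there is $R_1\ge1$ with the following property. Take $H_0$ sufficiently large, then any even $D\ge100H_0$, then $n_0$ sufficiently large, and $K\ge3n_0D$. With probability at least $1-p$:*

1. *$|\xi_k|,|\zeta_k|\le R_0(k+1)$ for all $k$;*
2. *$|\zeta_k|\le R_12^n$ for every watched $k$ in cell $n$;*
3. *$|\zeta_k|\le H_0$ on all mirrors of round $0$;*
4. *for each of the four destinations of round $0$, the sum of $\operatorname{mir}(\zeta_{\rm signal},\zeta_{\rm pump})$ over its mirrors has magnitude in $[\,2\sqrt{H_0/M},\ \frac12\sqrt{MH_0}\,]$.*

**Proof.** For $1\le k<3(n_0-3)D$, every $k/r$ with $r\mid k$ and $r\ge3$ belongs to the warm-up. Möbius inversion of (11) gives

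$$\zeta_k=\sum_{r\mid k}\frac{\mu(r)\chi(r)}r\,\xi_{k/r}.$$

These variables are centered Gaussians with variances in $[1,2]$.

For general $k$, (11) then bounds the standard deviation by $C\log(k+2)$. Take $n_0\ge D$. A frequency outside the preceding range lies in a cell $n\ge n_0$. So in every cell $n\ge0$, the standard deviations are at most $C(n+1)$. Chebyshev's inequality and a union bound give each of items 1–3 with failure probability at most $p/5$.

For item 4, first suppose that the variables on the mirrors are independent, with variances in $[1,2]$. By Lemma 3.2, the summands are independent and symmetric. Their variances are bounded below, and their third absolute moments are bounded above, by absolute constants. The Berry–Esseen theorem gives item 4 with failure probability at most $p/5$, for a suitable $M=M(p)$ and all large $H_0$.

Now take distinct $k,k'$ in cells $-3,-2,-1$. If $\xi_l$ appears in both $\zeta_k$ and $\zeta_{k'}$, then $l$ divides $k-k'$. Hence

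$$|\operatorname{Cov}(\zeta_k,\zeta_{k'})|\le\sum_{l\le3D}\frac{l^2}{kk'}\longrightarrow0\qquad(n_0\to\infty).$$

The number of variables is fixed at $8H_0$, and their variances lie in $[1,2]$. For large $n_0$, their joint Gaussian law is therefore within $p/5$ in total variation of the product of its marginals. ∎

### D.3 Choice of Parameters

The parameters are fixed in the following order. None depends on $K$, on $d$ or on the target.

1. Take $R_0$ and $M$ from Lemma D.2, then $H$ and $\sigma$ from Lemma D.1, and then $R_1$.
2. Take $H_0\ge H$ large, with $\sqrt{H_0/M}\ge32R_1/\sigma$.
3. Take $L$ large and then $D\ge2L$ large, so that $\delta:=\delta_L+42H_0/D$ is small.
4. Take $n_0$ large.
5. Take $\delta'>0$ small.
6. Take $\rho$ small, and require $d/K$ to be large.

For large $n_0$ and $d/K$, every pair is $L$-admissible. When the splitter of round $n$ is reached, no frequency in cell $n$ or above has been listed. For a mirror of round $n\ge1$, the frequency $N-\Delta$ lies in cell $n-2$, which has been listed completely. Its frequencies $N+j\Delta$ with $j\ge2$ lie above cell $n$. For a mirror of round $0$, the frequency $N-\Delta$ is a warm-up single or an earlier signal, and its frequencies $N+j\Delta$ with $j\ge2$ lie in cell $0$ or above.

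Singles are $L'$-admissible for every $L'\le d/K$. By step 6, we may therefore use Lemma C.1 with

$$\mathrm{err}=\delta_L|x|+\delta'R\quad\text{for pairs},\qquad\mathrm{err}=\delta'R\quad\text{otherwise}.\tag{12}$$

We also arrange that $216\rho\le\delta'$.

From now on, we work on the event of Lemma D.2. Item 1 supplies the constant $R_*$ of Appendix C, because the block index of $k$ is a fixed positive multiple of $k$, up to $O(1)$. We freeze the flow when it first reaches zero risk. The frozen path is still a sign flow.

**Stray outputs.** The *intended* outputs of a splitter are those in its own cell. The intended outputs of a mirror are those with $j\in\{0,1,2\}$.

A splitter reaches watched frequencies of other cells only through $|j|\ge D/2$. For a mirror with pump offset $f$ and destination offset $t$, output $j\ge3$ has offset $t-(j-2)(f-t)<0$ from the center of some cell. Since $f\le14H_0$, this frequency is not watched unless $j\ge D/(28H_0)$.

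By (2) and (12), a pair therefore changes a watched frequency $k<2N$ by its intended output, if any, up to an error of

$$\delta|x|+\delta'R .\tag{13}$$

### D.4 Proof of the Lower Bound in Theorem 4.2

Let $n_*=K/D-n_0-1$, so that cell $n_*$ is the last relevant cell. After truncation at $K$, the nonempty blocks following round $n_*$ are singles in cell $n_*$. We count their stages, and that of the empty block before them, as part of round $n_*$.

Let $P_n$ be the residual on $\{N_n,N_n+1\}$ at the start of that splitter's stage. For $n=n_*+1$, use the end of the last stage instead. Put

$$a_n=\min\{|P_{n-1}|,|P_n|\}\quad(n\ge1),\qquad a_0=a_1 .$$

**Warm-up and round 0.** The warm-up has a fixed number of stages, and its model dynamics is linear. As $\delta'\to0$, its actual inputs and outputs converge to the $\zeta_k$. The convergence is uniform in $k$, $K$, $d$ and the target in our event. For small $\delta'$, the warm-up lasts at most $3R_0(n_0D)^2$.

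In the model, no mirror of round $0$ changes the input of another. For small $\delta$ and $\delta'$, item 3 and (12) make their actual inputs arbitrarily close to the $\zeta_k$. The required smallness of $\delta$ depends only on the parameters of steps 1 and 2.

Now use the uniform continuity of $\operatorname{mir}$ on bounded sets, item 2 and (13). The four coordinates of $P_0$ and $P_1$ are within $2R_1+1$ of the sums in item 4. Their magnitudes therefore lie in $[\sqrt{H_0/M},\sqrt{MH_0}]$. In particular, $P_0$ and $P_1$ are $M$-balanced, and

$$|P_0|,|P_1|\le Ma_1,\qquad a_1\ge32R_1/\sigma .\tag{14}$$

**Induction.** We prove the following statements for $1\le n\le n_*$. The constants $C_2$ and $C_3$ will not depend on $n_0$ or $\delta'$.

- **(a)** In round $n$, each pair has input at most $6Ha_n$, and each single has input at most $C_2n_0a_n$.
- **(b)** Each stage of round $n$ ends by time $C_3n_0^2a_n$.
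- **(c)** $P_{n+1}$ is $M$-balanced, and $4a_n\le|P_{n+1}|\le3Ha_n$.

For large $C_3$, statement (b) already holds in round $0$.

We argue stage by stage. Consider a stage boundary in round $n$. Assume (a) for all completed stages, (b) at all earlier boundaries, and (c) for earlier rounds.

By (c), the sequence $a_1,\dots,a_n$ is nondecreasing and grows by a factor of at least $4$ every two steps. Together with (14), this gives

$$a_{n'}\le4\cdot2^{n'-n}a_n\quad(0\le n'\le n),\qquad |P_{n-1}|,|P_n|\le3Ha_n .\tag{15}$$

Consequently, the inputs of all completed pairs sum to at most $C_1a_n$. Here $C_1$ depends only on the parameters of steps 1 and 2.

Each round has a bounded number of stages, and $a_n\ge2^{n-2}$. By (b) and (15), the values of $R$ over all completed stages sum to at most a constant times $a_n$. That constant does not depend on $\delta'$. For small $\delta'$, we get

$$\text{warm-up error}+\sum\delta'R\le\sigma a_n/4 .\tag{16}$$

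Summing the durations in Lemma C.1, the current time is at most

$$3R_0(n_0D)^2+3C_1a_n+4DC_2n_0\sum_{n'\le n}a_{n'}+a_n\le C_3n_0^2a_n$$

for a suitable $C_3$. This proves (b) at the current boundary.

Fix a frequency $k$ in cell $n-1$, $n$ or $n+1$ whose stage has not begun, or which is irrelevant. Call a stage after the warm-up *distant* if its lowest frequency is at most $k/2$. A stage of round $n'$ has its lowest frequency in cell $n'-3$ or above. Distant stages thus satisfy

$$n'\le(n-n_0)/2+4\le n-n_0/3 .$$

Their total effect on $\tilde e_k$ is at most their total duration. For large $n_0$, this is at most

$$4C_3n_0^2\,2^{-n_0/3}a_n\le\sigma a_n/4 .\tag{17}$$

The other singles after the warm-up make no model change at $k$. Bounding the effect of each pair by its duration gives

$$|\tilde e_k|\le|\zeta_k|+3C_1a_n+a_n .$$

If $k$ is a single of round $n$, then item 1 gives $|\zeta_k|\le R_0(n_0+n+1)D\le6R_0Dn_0a_n$. This proves (a) for singles, with $C_2=6R_0D+3C_1+1$.

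Now suppose that $k$ is watched. Item 2, (14) and (15) give

$$|\zeta_k|\le R_12^{n+1}\le\sigma a_n/4 .$$

The terms $\delta|x|$ in (13) sum to at most $\delta C_1a_n$. By step 3, this is at most $\sigma a_n/4$. Adding (16) and (17), we conclude that

$$\tilde e_k\text{ is within }\sigma a_n\text{ of the sum of the intended outputs it has received.}\tag{18}$$

The splitter of round $n$ satisfies (a) by (15). By (18), the $i$-th mirror has inputs within $\sigma a_n$ of $\Psi_{s_i}(P_{n-1})$ and $\Psi_{f_i}(P_n)$. It therefore satisfies (a), by (2) and (15).

At the end of the round, (18) also applies to $N_{n+1}$ and $N_{n+1}+1$. Their intended outputs are exactly the two mirror sums in Lemma D.1. That lemma gives (c) and completes the induction.

**The final weights.** Let $b$ be the last nonempty block. By (8), after its stage the risk reaches zero within time

$$3E_b\le216\rho R_b(t)\le\delta'R_b(t)\le a_{n_*},$$

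where the last inequality holds for small $\delta'$, by (b).

By (c), one coordinate of $P_{n_*+1}$ has magnitude at least $2a_{n_*}$. Its frequency $k$ is irrelevant, so $\tilde e_k=-\tilde w_k$. Therefore

$$|\tilde w_k^{\rm sign}|\ge a_{n_*}\ge2^{K/D-n_0-3}.$$

Item 1 gives $\|w^*\|_\infty\le\sqrt2R_0K^2$. The first claim of Theorem 4.2 follows for large $K$, with $c=(\log2)/(2D)$.

The lower bound on the risk ratio follows from $\|w^{\rm sign}\|_2\ge|\tilde w^{\rm sign}_k|$ and $\|w^*\|_2\le\|w^*\|_\infty$. ∎

## E The Upper Bound and the Discrete Algorithms

### E.1 Proof of Proposition 4.1 and the Upper Bound in Theorem 4.2

Let $U^2=\sum_{k<K}\lambda_k\tilde e_k^2$, which is proportional to $\mathcal R_s$. Along a sign flow,

$$\frac d{dt}\frac{U^2}2=-\|\Sigma e\|_1,\qquad U^2=\sum_{k<K}\frac{(\lambda_k\tilde e_k)^2}{\lambda_k}\le\frac{2K}{\lambda_{\min}}\|\Sigma e\|_1^2 .$$

Hence $\dot U\le-\sqrt{\lambda_{\min}/(2K)}$ while $U>0$. Since $U(0)^2\le\lambda_{\max}\|w^*\|_2^2$, the time bound follows.

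Each weight moves at speed at most $1$. Taking $\tau=1$ gives $\|w^{\rm sign}\|_2^2\le2K\kappa\|w^*\|_2^2$. For the spectrum (3), we have $\kappa=O(q^{-K})$, which gives the upper bound in Theorem 4.2. ∎

### E.2 Proof of Corollary 5.1

Interpolate the iterates linearly, with time step $\eta$. We first show that every sequence $\eta\to0$ has a subsequence along which these paths converge locally uniformly to a sign flow. For signGD, this follows from the Arzelà–Ascoli theorem and continuity of the gradient.

For Adam, we follow the averaging argument of Xie and Li (2024). Fix a coordinate, and put $u_t=m_t/(\sqrt{v_t}+\nu)$ and $V_t=v_t+\nu^2$. For $t\le0$, set $g_t=0$ and $V_t=\nu^2$. Jensen's inequality and the bound $(1-\beta_2)g_t^2\le V_t-\beta_2V_{t-1}$ give

$$\begin{aligned}u_t^2&\le\frac{1-\beta_1}{1-\beta_2}\Big(1-(\beta_2-\beta_1)\sum_{l\ge1}\beta_1^{l-1}\frac{V_{t-l}}{V_t}\Big)\\&\le1+\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\sum_{l\ge1}\beta_1^{l-1}\log\frac{V_t}{V_{t-l}} .\end{aligned}$$

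The second line uses $s\ge1+\log s$.

The first line makes the paths uniformly Lipschitz, so convergent subsequences exist. The second line telescopes. On a bounded time interval, the sum of $u_t^2$ over any $n$ consecutive steps is at most

$$n+O(\log(1/\nu))=n+o(1/\eta).$$

By Cauchy–Schwarz, each coordinate of a limit path is $1$-Lipschitz.

Near any positive time at which the limiting gradient coordinate is nonzero, $u_t$ converges to its sign. The limit is therefore a sign flow. Bias correction multiplies $u_t$ by $1+O(\beta_2^t)$, which affects none of these conclusions.

By Appendix E.1, the risk along the limit decreases strictly until it reaches zero. So, along the subsequence, $\hat w$ exists for small $\eta$ and converges to the point of the flow with risk $\tau\mathcal R_s(0)$. By Proposition 4.1, that point is within $\|w^*\|_2$ of $w^{\rm sign}$ in the maximum norm.

This holds along a subsequence of every sequence $\eta\to0$. Hence, for all sufficiently small $\eta$,

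$$\max_{k\ge K}|\langle\hat w,c_k\rangle|\ge(e^{cK}-2)\|w^*\|_\infty .$$

We may enlarge the constant $C$ of Theorem 4.2 so that $e^{cK}\ge8$. For every dual exponent $r'$, we then have

$$\frac{\|\hat w\|_{r'}^2}{\|w^*\|_{r'}^2}\ge\frac{\|\hat w\|_1^2}{\|w^*\|_\infty^2}\ge\frac{(e^{cK}-2)^2}2\ge e^{cK}.$$

The bound on $\mathcal R_a$ in Sec. 4.1 completes the proof. ∎
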